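\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\calI}{\mathcal I}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\setlist[enumerate]{label=(\alph*),noitemsep}

\begin{document}
\title{Stability of skill-based priority queues with well-spaced waiting time thresholds via Gale--Shapley allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study skill-based queues with Poisson arrivals and exponential service times, in which a customer gains access to further server pools as its waiting time passes thresholds, and each pool serves eligible customers by strict non-preemptive priority. The thresholds rank the pools for each customer type, and the priorities rank the types for each pool. We prove that, once the thresholds of each type are far enough apart, the queue is governed by the Gale--Shapley allocations of this two-sided market.

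Suppose that the arrival rates avoid finitely many hyperplanes. If the service rates factorize, or all pools share one priority order, then the allocation is unique, the queue is stable if and only if it serves all demand, and it gives the routing rates up to an exponentially small error. In these two cases a Monge condition characterizes the rankings that are throughput optimal at all staffing levels. When rates depend only on the pool, the results cover the many-server regime with any fixed distinct thresholds. For arbitrary service rates, the pool-optimal allocation gives a sufficient condition for stability and the customer-optimal allocation a necessary one. Between the two conditions the queue is metastable.
\end{abstract}

\section{Introduction}
Overflow routing is a standard way to balance matching quality against delay in skill-based service systems \cite{GKM}. A customer first waits for its preferred pool of servers, and further pools open to it as its waiting time passes prescribed thresholds. Van Kempen, Anton and Sloothaak \cite{KAS} showed that such thresholds leave the stability region unchanged if service is First--Come--First--Served (FCFS), rates depend only on the server, and each server has at most one threshold line. They leave open two extensions: priority service instead of FCFS, and service rates that depend on the customer type. We treat both together, on any compatibility graph and with thresholds on any number of lines.

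Under priorities it is no longer enough that every set of types has sufficient compatible capacity. We find the condition that takes its place in the theory of matching markets. A type whose waiting time grows applies to pools in the order of its thresholds. A pool that receives too much work keeps its high-priority types, and the displaced types wait longer and apply elsewhere. This resembles the deferred acceptance algorithm of Gale and Shapley \cite{GS}. We prove that the resemblance determines the behavior of the queue when the priorities are strict and the thresholds of each type are well spaced. Spacing is measured in interarrival times. If service rates depend only on the pool, then any fixed distinct thresholds are well spaced in a large enough many-server system.

Earlier work on priorities and thresholds follows three approaches. The first is to compute the stationary distribution, exactly or numerically. For waiting time thresholds this has been done through the First--in--Line (FIL) waiting time process, in small systems \cite{BKNN,KNN}.

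The second is to saturate some queues and average over the others. In this way Tezcan \cite{Tezcan} obtains the stability region of the $N$-model with priorities and queue length thresholds; see \cite{BJL} for general monotone systems. The resulting conditions involve stationary laws of subsystems, which are rarely explicit.

The third is to tailor the policy to a tree of efficient lines. Bell and Williams \cite{BW} prove heavy-traffic optimality of such a policy with queue length thresholds. Closest to our results, Stolyar and Yudovina \cite{SY} obtain priorities by eliminating the leaves of a tree. They prove stability and concentration around a greedily computed allocation in the many-server regime, allowing type-dependent rates. These works do not cover arbitrary rankings on graphs with cycles, where types can displace one another cyclically.

We instead build piecewise linear Lyapunov functions for the FIL process from the rounds of deferred acceptance. A line gets a larger weight the earlier the algorithm settles it. The drift is evaluated on fluid limits \cite{Dai} over a time span much shorter than the spacing, and Hajek's argument \cite{Hajek} turns it into exponential bounds that are uniform in the thresholds. The static objects are known. They are the stable allocations of Ba\"iou and Balinski \cite{BB}, extended to line-dependent rates in \cite{AG,DS}, and we use the fixed-point approach of \cite{Fleiner}. Waiting times also act as prices in fluid models of waiting lists \cite{DMN}. To our knowledge, the link between stable allocations and the stability of overflow routing is new.

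Our contributions, all for well-spaced thresholds, are as follows. First, we give a sufficient and a necessary stability condition for arbitrary service rates. They coincide for generic arrival rates if the service rates factorize or the priority order is common (Theorem~\ref{thm:stab}). Second, in these cases we locate each stable waiting time within $O(1)$ of a specific threshold and determine the routing rates (Theorem~\ref{thm:wait}). Third, for generic arrival rates between the two conditions, we prove that an empty and a congested start behave differently for an exponentially long time (Theorem~\ref{thm:meta}). Fourth, for factorized rates or a common priority order, we characterize the rankings that lose no capacity at any staffing level (Theorem~\ref{thm:design}).

Section~\ref{sec:model} introduces the model and its allocations. Section~\ref{sec:stab} states the results and outlines the proofs. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:relax} discusses the assumptions. Full proofs are in Appendix~\ref{app}.

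\section{Model and allocation formulation}\label{sec:model}
Consider a finite bipartite graph without isolated vertices, with customer types $\calI$, server pools $\calJ$ and lines $\calL\subseteq\calI\times\calJ$. Type $i$ arrives in a Poisson process of rate $\lambda_i>0$. Pool $j$ has $n_j$ servers. For $(ij)\in\calL$, each of them serves type $i$ at exponential rate $\mu_{ij}/n_j>0$, so $\mu_{ij}$ is the rate of the whole pool. We put $\mu_{ij}=0$ off $\calL$. Arrivals and services are independent. A pool is \emph{homogeneous} if $\mu_{ij}=\mu_j$ on all its lines.

Each line has a threshold $\tau_{ij}\ge0$, and a type-$i$ customer is eligible for pool $j$ once it has waited $\tau_{ij}$. The thresholds of a type are distinct, and we write $l\succ_i j$ if $\tau_{il}<\tau_{ij}$. They are \emph{$G$-spaced} if $\tau_{ij}-\tau_{il}\ge G$ whenever $l\succ_i j$.

Each pool $j$ has a strict priority order $\succ_j$ on its types. A server that completes a service takes the oldest customer of the highest type that has an eligible customer, and idles if there is none. A customer that becomes eligible for a pool with an idle server starts service at once. Service is never interrupted.

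\paragraph{Constants}
Fix $\lambda$, $\mu$ and the orders $\succ_i,\succ_j$. A \emph{constant} may depend on these data and on the sizes of the non-homogeneous pools. It does not depend on the threshold values, the initial state, or the sizes of the homogeneous pools. The constants $c,C,G_0\in(0,\infty)$ may change from one use to the next.

\subsection{FIL waiting time process}
Let $W_i(t)$ be the waiting time of the oldest waiting type-$i$ customer, or $0$ if there is none. Let $S_{ij}(t)$ be the number of servers of pool $j$ working on type $i$, and let $H_j=n_j-\sum_iS_{ij}$ be the number of idle ones. The state $X(t)$ consists of $W(t)$, $S(t)$ and the set of non-empty queues. As in \cite{KAS}, this is a piecewise deterministic Markov process \cite{Davis}, which we take right-continuous. While queue $i$ is non-empty, $W_i$ grows at unit rate. At a service start it drops by an exponential interarrival time, truncated at zero. We write $w_i$ for the waiting times in a state $x$. We call $X$ \emph{positive recurrent} if the empty state is reached in finite mean time from every state and has finite mean return time.

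We construct $X$ from independent Poisson processes $A_i$ and $P_{ij}$ of rates $\lambda_i$ and $\mu_{ij}$. The type-$i$ customers behind the initial FIL customer, or all type-$i$ arrivals if the queue starts empty, arrive at the points of $A_i$ shifted by $-W_i(0)$. The number of completions on line $(ij)$ by time $t$ is $D_{ij}(t)=P_{ij}(Y_{ij}(t))$, where $Y_{ij}(t)=\int_0^tS_{ij}(s)\,ds/n_j$. Let $B_{ij}(t)$ count the service starts on this line. The function $\Theta_i(t)=t-W_i(t)+W_i(0)$ is nondecreasing. Each type starts service in order of arrival, so
\begin{equation}\label{eq:path}
\Bigl|\sum_jB_{ij}(t)-A_i(\Theta_i(t))\Bigr|\le1,\qquad S_{ij}(t)-S_{ij}(0)=B_{ij}(t)-D_{ij}(t).
\end{equation}

\subsection{Gale--Shapley allocations}
An \emph{allocation} is a vector $y\in[0,\infty)^{\calL}$ with $\sum_iy_{ij}\le1$ for all $j$ and $\sum_j\mu_{ij}y_{ij}\le\lambda_i$ for all $i$. Here $y_{ij}$ is the fraction of pool $j$ given to type $i$. A line $(ij)$ is
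\[
\text{\emph{pool-tight} if }\sum_{k\succeq_ji}y_{kj}=1,\qquad\text{\emph{type-tight} if }\sum_{l\succeq_ij}\mu_{il}y_{il}=\lambda_i .
\]
We call $y$ a \emph{Gale--Shapley (GS) allocation} if every line is pool-tight or type-tight. The usual name is stable allocation, but we keep the word stable for the queue.

For $u\in[0,1]^{\calL}$, think of $u_{ij}$ as the fraction of pool $j$ taken by the types above $i$, and define
\begin{align*}
d_{ij}(u)&=\lambda_i-\sum_{l\succ_ij}\mu_{il}(1-u_{il}),& b_{ij}(u)&=d_{ij}(u)^+/\mu_{ij},\\
\omega_{ij}(u)&=d_{ij}(u)-\mu_{ij}(1-u_{ij}),&\gamma_i(u)&=\sum_j\mu_{ij}(1-u_{ij}).
\end{align*}
Thus $d_{ij}$ is the signed demand that reaches pool $j$, $\omega_{ij}$ is the signed demand that overflows it, and $\gamma_i$ is the capacity left for type $i$. Put $F_{ij}(u)=0$ if $i$ is the highest type at $j$, and
\[
F_{ij}(u)=\min\{1,\,u_{kj}+b_{kj}(u)\}\quad\text{if $k$ is immediately above $i$ at $j$}.
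\]
The fixed points of $F$ are the solutions of
\begin{equation}\label{eq:fix}
u_{ij}=\min\Bigl\{1,\sum_{k\succ_ji}b_{kj}(u)\Bigr\},\qquad(ij)\in\calL .
\end{equation}
The map $F$ is continuous and nondecreasing. Hence the iterates $\ul u^r=F^r(\mathbf 0)$ increase to the least fixed point $\ul u$, and the iterates $\ol u^r=F^r(\mathbf 1)$ decrease to the greatest fixed point $\ol u$. These are versions of deferred acceptance with the customers and the pools proposing, respectively. We call $\lambda$ \emph{generic} if $\omega_{ij}(u)\ne0$ for every line and every fixed point $u$.

\begin{assumption}\label{ass}
Either $\mu_{ij}=\alpha_i\beta_j$ on $\calL$ for some positive $\alpha_i,\beta_j$, or all orders $\succ_j$ are restrictions of one order on $\calI$.
\end{assumption}

The first case includes pool-dependent rates on any graph and arbitrary rates on a forest. The next lemma adapts facts known in matching theory \cite{BB,AG,Fleiner}; we prove it for completeness.

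\begin{lemma}\label{lem:gs}
\begin{enumerate}
\item The formulas $u_{ij}=\sum_{k\succ_ji}y_{kj}$ and $y_{ij}=\min\{1-u_{ij},b_{ij}(u)\}$ give a bijection between GS allocations and fixed points. Under it,
\begin{equation}\label{eq:sums}
\sum_j\mu_{ij}y_{ij}=\min\{\lambda_i,\gamma_i(u)\},\qquad\sum_iy_{ij}=\min\Bigl\{1,\sum_ib_{ij}(u)\Bigr\}.
\end{equation}
\item The non-generic $\lambda$ lie in finitely many hyperplanes.
\item If $\lambda$ is generic and Assumption~\ref{ass} holds, then $\ul u=\ol u$.
\end{enumerate}
\end{lemma}

The allocations belonging to $\ul u$ and $\ol u$ are the \emph{customer-optimal} and the \emph{pool-optimal} one. For generic $\lambda$ and a fixed point $u$, each line $(ij)$ is of exactly one of three kinds:
\[
\text{\emph{early} if }\omega_{ij}(u)>0,\qquad\text{\emph{marginal} if }d_{ij}(u)>0>\omega_{ij}(u),\qquad\text{\emph{late} if }d_{ij}(u)<0 .
\]
If $\lambda_i>\gamma_i(u)$, then all lines of $i$ are early and we call $i$ \emph{overloaded}. Otherwise $i$ has one marginal line $(i,j^*(i))$, preceded in the order $\succ_i$ by early lines and followed by late ones. Let $\ul\tau_i$ and $\ol\tau_i$ be the threshold of the marginal line under $\ul u$ and $\ol u$, with value $\infty$ if $i$ is overloaded.

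\section{Stability conditions}\label{sec:stab}
Theorems~\ref{thm:stab}--\ref{thm:meta} and Lemma~\ref{lem:drift} each assert that there are constants $c,C,G_0$ such that the conclusion holds for all $G\ge G_0$ and all $G$-spaced thresholds with the given orders.

\begin{theorem}\label{thm:stab}
\begin{enumerate}
\item If $\lambda_i<\gamma_i(\ol u)$ for all $i$, then $X$ is positive recurrent.
\item If $\lambda_i>\gamma_i(\ul u)$, then $\liminf_{t\to\infty}W_i(t)/t\ge c$ almost surely, from every initial state.
\item If $\lambda$ is generic and Assumption~\ref{ass} holds, then $X$ is positive recurrent if and only if the unique GS allocation $y$ satisfies $\sum_j\mu_{ij}y_{ij}=\lambda_i$ for all $i$.
\end{enumerate}
\end{theorem}

The allocations also describe performance, whether or not the whole system is stable. Write $|x|=\sum_iw_i+\sum_{(ij)}\tau_{ij}+\sum_jn_j$.

\begin{theorem}\label{thm:wait}
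Let $\lambda$ be generic and let $x$ be any initial state.
\begin{enumerate}
\item If $\ul\tau_i<\infty$, then for all $a\ge0$ and $t\ge C|x|$,
\[
\P_x\bigl(\ul\tau_i-a\le W_i(t)\le\ol\tau_i+a\bigr)\ge1-Ce^{-ca}.
\]
\item If the GS allocation $y$ is unique, then for every line
\[
\limsup_{t\to\infty}\bigl|\E_xB_{ij}(t)/t-\mu_{ij}y_{ij}\bigr|\le Ce^{-cG}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let all pools be homogeneous, let $\lambda$ be generic, and fix any thresholds that are distinct within each type. Let the $N$th system have arrival rates $N\lambda_i$ and $N\nu_j$ servers of rate $\mu_j/\nu_j$ in pool $j$, for fixed positive integers $\nu_j$. For all large $N$, this system is positive recurrent if and only if the GS allocation $y$ serves all demand. Its long-run mean routing rates are $N\mu_jy_{ij}+O(e^{-cN})$. Every type that is not overloaded satisfies $\limsup_t\P(|W_i(t)-\ul\tau_i|>a/N)\le Ce^{-ca}$. Here $c$ and $C$ may depend on the fixed thresholds.
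\end{corollary}

Indeed, slowing time by a factor $N$ gives our model with $n_j=N\nu_j$ and thresholds $N\tau_{ij}$, and our constants depend on neither.

When there are several GS allocations, the initial state selects among them for a long time.

\begin{theorem}\label{thm:meta}
Let $\lambda$ be generic, $t\ge0$ and $0\le a\le G/4$. Each of the following holds with probability at least $1-C(1+t)e^{-ca}$.
\begin{enumerate}
\item If the system starts empty, then $W_i(s)\le\ul\tau_i+a$ for all $i$ and all $s\le t$.
\item If it starts with $w_i\ge\max_j\tau_{ij}+G$ for all $i$, then for all $i$ and all $s\le t$,
\[
W_i(s)\ge\ol\tau_i-a\quad\text{if }\ol\tau_i<\infty,\qquad W_i(s)\ge w_i+cs-a\quad\text{if }\ol\tau_i=\infty .
\]
\end{enumerate}
\end{theorem}

Suppose that $\lambda$ is generic and that neither (a) nor (b) of Theorem~\ref{thm:stab} applies. Taking $a=G/4$, an empty system looks stable for a time exponential in $G$, while in a congested system some waiting time grows linearly for equally long. So for generic $\lambda$ and arbitrary service rates, the condition of Theorem~\ref{thm:stab}(a) separates recovery from congestion in linear time from recovery in at least exponential time.

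Our last theorem concerns design. The \emph{capacity region} consists of the $\lambda>0$ for which some $y\ge0$ has $\sum_iy_{ij}\le1$ for all $j$ and $\sum_j\mu_{ij}y_{ij}>\lambda_i$ for all $i$. The orders are \emph{throughput optimal} if, for each $\lambda$ in this region, $X$ is positive recurrent for all sufficiently spaced thresholds. A \emph{restaffing} multiplies the rates of each pool by its own positive factor.

\begin{theorem}\label{thm:design}
Under Assumption~\ref{ass}, the orders are throughput optimal for every restaffing if and only if
\begin{equation}\label{eq:monge}
\mu_{ij}\mu_{kl}\ge\mu_{il}\mu_{kj}\qquad\text{whenever }j\succ_il\text{ and }i\succ_jk .
\end{equation}
\end{theorem}

This is a two-sided analogue of the Monge conditions under which greedy algorithms solve transportation problems \cite{AHS}. For factorized rates it just says that $(kl)\in\calL$. The only obstruction is then an induced $N$-model whose flexible type and flexible pool prefer each other. For instance, there is none on a rooted tree in which every vertex ranks its parent last, or on a cycle in which every vertex ranks its clockwise neighbor first.

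\medskip
The proofs of Theorems~\ref{thm:stab}--\ref{thm:meta} have three steps. We reduce drift estimates to deterministic inequalities (Lemma~\ref{lem:drift}). We then construct two global Lyapunov functions (Lemma~\ref{lem:global}), and finally two local ones (Lemma~\ref{lem:local}).

A \emph{configuration} describes a fluid limit at one instant. It consists of positions $z_{ij}\in[-\infty,\infty]$ of the waiting times relative to the thresholds, idle masses $h_j\in[0,\infty]$ with velocities $\dot h_j$, and normalized start rates $y_{ij}\ge0$. We put $\dot w_i=1-\sum_j\mu_{ij}y_{ij}/\lambda_i$. We require $|\dot w_i|,|\dot h_j|\le\Lambda$, for a constant $\Lambda$ fixed in Appendix~\ref{app:drift}, and the following.
\begin{enumerate}[label=(F\arabic*)]
\item If $l\succ_ij$ and $z_{ij}\ge0$, then $z_{il}>0$.
\item If $z_{ij}<0$, then $y_{ij}=0$.
\item If $z_{ij}=0$, then $\dot w_i=0$.
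\item If $z_{ij}>0$, then $h_j=0$, $\sum_{k\succeq_ji}y_{kj}=1$, and $y_{kj}=0$ for $k\prec_ji$.
\item If $h_j=0$, then $\dot h_j=0$ and $\sum_ky_{kj}\le1$. If $h_j>0$, then pool $j$ is homogeneous and $\dot h_j\le\mu_j(1-\sum_ky_{kj})$.
\end{enumerate}

A \emph{term} is one of the functions $(w_i-\tau_{ij})^+$, $(\tau_{ij}-w_i)^+$ and $H_j$ of the state. It is \emph{active} in a configuration if $z_{ij}>0$, $z_{ij}<0$ or $h_j>0$, respectively. Its \emph{drift} is then $\dot w_i$, $-\dot w_i$ or $\dot h_j$, and an inactive term has drift zero. The function $w_i$ has drift $\dot w_i$. A \emph{test function} $f$ is a linear combination of terms and of the $w_i$ with constant coefficients. Its drift $\dot f$ is defined by linearity.

Two sets of lines $\calL^+,\calL^-$ define a \emph{region}
\[
\calR=\{x:\ w_i\ge\tau_{ij}+G/2\text{ on }\calL^+,\ \ w_i\le\tau_{ij}-G/2\text{ on }\calL^-\}.
\]
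A configuration lies in $\calR$ if $z>0$ on $\calL^+$ and $z<0$ on $\calL^-$. Let $\zeta=\inf\{t:X(t)\notin\calR\}$. A \emph{Lyapunov function on $\calR$} is a test function $f$ that is a positive combination of terms and satisfies $\dot f\le-\delta$, for a constant $\delta>0$, in every configuration in $\calR$ in which one of its terms is active. It is \emph{global} if $\calL^+=\calL^-=\emptyset$.

\begin{lemma}\label{lem:drift}
Let $x\in\calR$ and $a\ge0$.
\begin{enumerate}
\item If $f$ is a Lyapunov function on $\calR$, then there are constants $T,\theta>0$ and $\rho<1$ with
\begin{equation}\label{eq:geo}
\E_xe^{\theta f(X(T))}\le\rho e^{\theta f(x)}+C .
\end{equation}
If $f(x)=0$, then $\P_x(\sup_{s\le t\wedge\zeta}f(X(s))>a)\le C(1+t)e^{-ca}$. If $f$ is global, then $\P_x(f(X(t))>a)\le Ce^{-ca}$ for $t\ge Cf(x)$.
\item If a test function $f$ satisfies $\dot f\le-\delta$, for a constant $\delta>0$, in every configuration in $\calR$, then
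\[
\P_x\bigl(f(X(s))>f(x)-cs+a\text{ for some finite }s\le\zeta\bigr)\le Ce^{-ca}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:global}
There are global Lyapunov functions $f^+$ and $f^-$ with the following properties. The terms of $f^+$ are the $(w_i-\tau_{ij})^+$ with $\omega_{ij}(\ol u)<0$. The terms of $f^-$ include the $(\tau_{ij}-w_i)^+$ with $d_{ij}(\ul u)>0$. If $\lambda_i>\gamma_i(\ul u)$, then for some constant $K$ the function $Kf^--w_i$ satisfies the hypothesis of Lemma~\ref{lem:drift}(b) on the whole state space.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $\lambda$ be generic.
\begin{enumerate}
\item Let $\calL^-$ be the late lines of $\ul u$ and $\calL^+=\emptyset$. There is a Lyapunov function $g^+$ on $\calR$ whose terms are the $(w_i-\ul\tau_i)^+$ with $\ul\tau_i<\infty$.
\item Let $\calL^+$ be the early lines of $\ol u$ and $\calL^-=\emptyset$. There is a Lyapunov function $g^-$ on $\calR$ whose terms are the $(\ol\tau_i-w_i)^+$ with $\ol\tau_i<\infty$. If $\ol\tau_i=\infty$, then for some constant $K$ the function $Kg^--w_i$ satisfies the hypothesis of Lemma~\ref{lem:drift}(b) on $\calR$.
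\end{enumerate}
\end{lemma}

\section{Illustrative examples: the $N$-model and the $X$-model}\label{sec:ex}
In the $N$-model, $\calL=\{(11),(12),(22)\}$. Let pool 2 give priority to type 1, and let type 1 try pool 1 first. Then $u_{11}=u_{12}=0$ and $u_{22}=\min\{1,(\lambda_1-\mu_{11})^+/\mu_{12}\}$. The condition of Theorem~\ref{thm:stab}(a) becomes
\[
\frac{(\lambda_1-\mu_{11})^+}{\mu_{12}}+\frac{\lambda_2}{\mu_{22}}<1,
\]
which describes the whole capacity region. In this region $W_1$ stays near $\tau_{11}$ if $\lambda_1<\mu_{11}$, and near $\tau_{12}$ if $\lambda_1>\mu_{11}$. If type 1 tries pool 2 first, then \eqref{eq:monge} fails. The condition shrinks to $\lambda_1/\mu_{12}+\lambda_2/\mu_{22}<1$, as if pool 1 did not exist.

In the $X$-model all four lines are present. Take single servers, $\mu_{11}=\mu_{22}=3$, $\mu_{12}=\mu_{21}=1$ and $\lambda_1=\lambda_2=\lambda$. Let type $i$ try server $i$ first, and let each server give priority to overflow customers. Then \eqref{eq:fix} reads
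\[
u_{11}=\min\{1,(\lambda-3+3u_{22})^+\},\qquad u_{22}=\min\{1,(\lambda-3+3u_{11})^+\}.
\]
For well-spaced thresholds, Theorem~\ref{thm:stab} gives stability if $\lambda<1$ and linear growth if $\lambda>3$. For $1<\lambda<3$, the least solution is $(0,0)$, where each server handles its fast type and all demand is met. The greatest is $(1,1)$, where each server handles its slow type and both types are overloaded. By Theorem~\ref{thm:meta}, an empty system runs without overflow for an exponentially long time, whereas a congested system deteriorates. The danger of inefficient two-way sharing in the $X$-model was pointed out in \cite{PW}. Theorem~\ref{thm:meta} detects such behavior on any graph.

\section{Possible relaxation of the assumptions}\label{sec:relax}
The spacing $G_0$ comes from a compactness argument. It is not explicit, and it may be large near the boundary of the stability region. An order-based criterion should not be expected without spacing: already in the $N$-model with queue length thresholds, stability depends on the threshold value \cite{Tezcan}.

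Without Assumption~\ref{ass}, we do not decide positive recurrence between the two conditions of Theorem~\ref{thm:stab}. Theorem~\ref{thm:meta} shows that the question concerns exponentially long time scales. We expect the answer to depend on the relative sizes of the gaps between thresholds, but we have not proved this.

\subsection{Other extensions}
Our priorities are strict, so the FCFS theorem of \cite{KAS} is not a special case. Priority levels with FCFS tie-breaking would contain both models. Corollary~\ref{cor} needs homogeneous pools, because the completion rate of a large pool otherwise depends on its slowly changing mix of customers. We leave the many-server regime with type-dependent rates and fixed thresholds open.

\begin{thebibliography}{99}\small
\bibitem{GKM} N.~Gans, G.~Koole and A.~Mandelbaum, ``Telephone call centers: Tutorial, review, and research prospects,'' \emph{Manuf. Serv. Oper. Manag.}, vol.~5, 2003.
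\bibitem{KAS} S.~van Kempen, E.~Anton and F.~Sloothaak, ``Stability of skill-based queues with deterministic waiting time thresholds,'' arXiv:2511.11488, 2025.
\bibitem{GS} D.~Gale and L.~S. Shapley, ``College admissions and the stability of marriage,'' \emph{Amer. Math. Monthly}, vol.~69, 1962.
\bibitem{BKNN} R.~Bekker, G.~M. Koole, B.~F. Nielsen and T.~B. Nielsen, ``Queues with waiting time dependent service,'' \emph{Queueing Syst.}, vol.~68, 2011.
\bibitem{KNN} G.~M. Koole, B.~F. Nielsen and T.~B. Nielsen, ``First in line waiting times as a tool for analysing queueing systems,'' \emph{Oper. Res.}, vol.~60, 2012.
\bibitem{Tezcan} T.~Tezcan, ``Stability analysis of N-model systems under a static priority rule,'' \emph{Queueing Syst.}, vol.~73, 2013.
\bibitem{BJL} S.~Borst, M.~Jonckheere and L.~Leskel\"a, ``Stability of parallel queueing systems with coupled service rates,'' \emph{Discrete Event Dyn. Syst.}, vol.~18, 2008.
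\bibitem{BW} S.~L. Bell and R.~J. Williams, ``Dynamic scheduling of a parallel server system in heavy traffic with complete resource pooling: Asymptotic optimality of a threshold policy,'' \emph{Electron. J. Probab.}, vol.~10, 2005.
\bibitem{SY} A.~L. Stolyar and E.~Yudovina, ``Tightness of invariant distributions of a large-scale flexible service system under a priority discipline,'' \emph{Stoch. Syst.}, vol.~2, 2012.
\bibitem{Dai} J.~G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol.~5, 1995.
\bibitem{Hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, 1982.
\bibitem{BB} M.~Ba\"iou and M.~Balinski, ``The stable allocation (or ordinal transportation) problem,'' \emph{Math. Oper. Res.}, vol.~27, 2002.
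\bibitem{AG} A.~Alkan and D.~Gale, ``Stable schedule matching under revealed preference,'' \emph{J. Econom. Theory}, vol.~112, 2003.
\bibitem{DS} B.~C. Dean and N.~Swar, ``The generalized stable allocation problem,'' in \emph{Proc. WALCOM}, 2009.
\bibitem{Fleiner} T.~Fleiner, ``A fixed-point approach to stable matchings and some applications,'' \emph{Math. Oper. Res.}, vol.~28, 2003.
\bibitem{DMN} Y.~Ding, S.~T. McCormick and M.~Nagarajan, ``A fluid model for one-sided bipartite matching queues with match-dependent rewards,'' \emph{Oper. Res.}, vol.~69, 2021.
\bibitem{Davis} M.~H.~A. Davis, ``Piecewise-deterministic Markov processes: A general class of non-diffusion stochastic models,'' \emph{J. Roy. Statist. Soc. B}, vol.~46, 1984.
\bibitem{AHS} I.~Adler, A.~J. Hoffman and R.~Shamir, ``Monge and feasibility sequences in general flow problems,'' \emph{Discrete Appl. Math.}, vol.~44, 1993.
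\bibitem{PW} O.~Perry and W.~Whitt, ``Responding to unexpected overloads in large-scale service systems,'' \emph{Management Sci.}, vol.~55, 2009.
\bibitem{MT} S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:stab}}
(a) On the line of type $i$ with the largest threshold, $\omega_{ij}(\ol u)=\lambda_i-\gamma_i(\ol u)<0$. So $f^+$ has a term for every type, and waiting times are bounded on its sublevel sets.

We show, as in \cite{KAS}, that such sets are small. Suppose that $w_i\le a$ for all $i$, and let $t_0\ge\max\tau_{ij}+|\calI|+2$ be a multiple of $T$. Consider the event that no $A_i$ has a point in $[0,a+t_0]$, and that each of the at most $\sum_jn_j+|\calI|$ customers present needs at most one more time unit of service. Its probability is bounded below uniformly over these initial states. On it, by time $\max\tau_{ij}+1$ the initial services are over and every remaining customer is eligible on all its lines. From then on some customer is in service until the system is empty. Hence $X(t_0)$ is the empty state.

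By \eqref{eq:geo} and the Foster--Lyapunov criterion \cite[Ch.~11]{MT}, the chain $(X(mT))_{m\ge0}$ reaches the empty state in finite mean time from every state. On leaving the empty state, $X$ jumps to one of finitely many states. So the mean return time is finite too.

(b) Apply Lemma~\ref{lem:drift}(b) to $Kf^--w_i$. Since $f^-\ge0$, we get $\sup_s(cs-W_i(s))<\infty$ almost surely.

(c) By Lemma~\ref{lem:gs}, $\ul u=\ol u$, and genericity gives $\lambda_i\ne\gamma_i(\ol u)$ for all $i$. By \eqref{eq:sums}, part (a) applies if all demand is served, and part (b) applies otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:wait}}
(a) We have $f^\pm(x)\le C|x|$ and $f^-\ge c(\ul\tau_i-w_i)^+$. If $\ol\tau_i<\infty$, then also $f^+\ge c(w_i-\ol\tau_i)^+$. Apply Lemma~\ref{lem:drift}(a).

(b) Let $\tilde y$ be a limit point of $(\E_xB_{ij}(t)/(\mu_{ij}t))_{(ij)}$ as $t\to\infty$. By \eqref{eq:path} and $\E_xD_{ij}(t)=\mu_{ij}\E_xY_{ij}(t)$, it is also the limit of $\E_xY_{ij}(t)/t$ along the same sequence. Together with \eqref{eq:path}, this shows that $\tilde y$ is an allocation. If $i$ is not overloaded, then $W_i(t)/t\to0$ in probability by (a), so \eqref{eq:path} gives $\sum_j\mu_{ij}\tilde y_{ij}=\lambda_i$.

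Call $[m,m+1]$ \emph{bad} if at some time in it $W_i\ge\tau_{ij}-1$ for a late line $(ij)$, or $W_i\le\tau_{ij}+1$ for an early line. Waiting times grow at most at unit rate, so this forces $W_i(m)\ge\tau_{ij}-2$ or $W_i(m+1)\le\tau_{ij}+2$, respectively. By (a) and Theorem~\ref{thm:stab}(b), the interval is bad with probability at most $Ce^{-cG}$ for all large $m$. By \eqref{eq:incr} below and Cauchy--Schwarz, the expected number of starts in it on this event is also at most $Ce^{-cG}$.

In an interval that is not bad, no service starts on a late line. Also, for each early line $(ij)$, pool $j$ has no idle server and starts no type below $i$. Hence $\tilde y$ satisfies the following linear system up to errors $Ce^{-cG}$: it is an allocation, the early lines are pool-tight, and all other lines are type-tight. The vector $y$ solves this system exactly. Every exact solution is a GS allocation, so $y$ is the only one.

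Hoffman's bound \cite{Hoffman} states that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a multiple of its largest violation, with a factor that depends only on the coefficient matrix. Thus $|\tilde y-y|\le Ce^{-cG}$. \qed

\subsection{Proof of Theorem~\ref{thm:meta}}
(a) Take $\calR$ and $g^+$ from Lemma~\ref{lem:local}(a). Late lines have $\tau_{ij}\ge G$, so the empty state lies in $\calR$, and $g^+$ vanishes there. By Lemma~\ref{lem:drift}(a), with the stated probability $W_i(s)\le\ul\tau_i+a$ for all $i$ and $s\le t\wedge\zeta$. If $\zeta\le t$, then right-continuity gives a late line with $W_i(\zeta)\ge\tau_{ij}-G/2\ge\ul\tau_i+G/2$. This is impossible on that event, since $a\le G/4$. So $\zeta>t$ there.

(b) Take $\calR$ and $g^-$ from Lemma~\ref{lem:local}(b). The initial state lies in $\calR$ and $g^-$ vanishes there. Apply Lemma~\ref{lem:drift}(a) to $g^-$, and Lemma~\ref{lem:drift}(b) to $Kg^--w_i$ for each $i$ with $\ol\tau_i=\infty$. With the stated probability, the claimed inequalities hold for $s\le t\wedge\zeta$. They imply $W_i(s)\ge\tau_{ij}+3G/4$ on every early line, so again $\zeta>t$. \qed

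\subsection{Proof of Theorem~\ref{thm:design}}
\emph{Proof of sufficiency.} Restaffing preserves Assumption~\ref{ass} and \eqref{eq:monge}, so it suffices to treat the given rates. Let $\lambda$ lie in the capacity region, let $y$ be a GS allocation, and suppose that $\sum_j\mu_{i_0j}y_{i_0j}<\lambda_{i_0}$ for some $i_0$.

A \emph{walk} is a sequence $i_0,j_1,i_1,\dots,i_{m-1},j_m$ with $(i_{r-1}j_r)\in\calL$ for $1\le r\le m$ and $y_{i_rj_r}>0$ for $1\le r<m$. Its \emph{gain} is
\[
\prod_{r=1}^m\mu_{i_{r-1}j_r}\Big/\prod_{r=1}^{m-1}\mu_{i_rj_r}.
\]
Suppose that for some $1\le r<m$ we have $i_r=i_{r-1}$, or $j_r=j_{r+1}$, or both $i_r\succ_{j_r}i_{r-1}$ and $j_r\succ_{i_r}j_{r+1}$. Then
\[
\mu_{i_{r-1}j_{r+1}}\ge\mu_{i_{r-1}j_r}\mu_{i_rj_{r+1}}/\mu_{i_rj_r}>0,
\]
trivially in the first two cases and by \eqref{eq:monge} in the third. Deleting $j_r,i_r$ therefore gives a shorter walk with the same endpoint and at least the same gain. Call a walk \emph{reduced} if no such $r$ exists.

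In a reduced walk every line $(i_{r-1}j_r)$ is pool-tight. This holds for $r=1$, since no line of $i_0$ is type-tight. If it holds for some $r<m$, then $y_{i_rj_r}>0$ gives $i_r\succ_{j_r}i_{r-1}$, and hence $j_{r+1}\succ_{i_r}j_r$. As $y_{i_rj_r}>0$, the line $(i_rj_{r+1})$ is not type-tight, so it is pool-tight. It follows that $\sum_iy_{ij}=1$ for every pool $j$ at which some walk ends.

Gains are bounded. With factorized rates the gain is $\alpha_{i_0}\beta_{j_m}$. With a common priority order, priority strictly increases along a reduced walk, so there are finitely many reduced walks. Let $p_j$ be the largest gain of a walk ending at $j$, or $0$ if there is none, and put $v_i=\min_{j:(ij)\in\calL}p_j/\mu_{ij}$. Then $v_{i_0}\ge1$. If $y_{ij}>0$, extending walks from $j$ through $i$ shows that $p_l\ge p_j\mu_{il}/\mu_{ij}$ for all $l$, so $v_i\mu_{ij}=p_j$. Therefore
\[
\sum_iv_i\lambda_i>\sum_{(ij)}v_i\mu_{ij}y_{ij}=\sum_jp_j .
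\]
But $v_i\mu_{ij}\le p_j$ on all lines, so $\sum_iv_i\lambda_i\le\sum_jp_j$ throughout the capacity region. This is a contradiction.

Thus $\lambda_i\le\gamma_i(\ol u)$ for all $i$ and all $\lambda$ in the capacity region. Apply this to $(1+\eps)\lambda$ for small $\eps>0$. Since $F$, and hence $\ol u$, is nondecreasing in $\lambda$, the inequalities are strict at $\lambda$. Theorem~\ref{thm:stab}(a) applies.

\emph{Proof of necessity.} Let \eqref{eq:monge} fail for $i,k,j,l$. Keep pools $j$ and $l$, and multiply the rates of all other pools by $\eps$. Fix $0<a\le\min\{1,\mu_{il}/\mu_{ij}\}$. Give type $i$ the fraction $1-a$ of pool $j$ and the fraction $a\mu_{ij}/\mu_{il}$ of pool $l$. Give the rest of these pools to type $k$ where compatible. This serves $i$ at rate $\mu_{ij}$ and $k$ at rate $\mu_{kl}+\sigma$, where $\sigma=a(\mu_{kj}-\mu_{kl}\mu_{ij}/\mu_{il})>0$.

Put $\lambda_i=(1-\eps)\mu_{ij}$ and $\lambda_k=(1-\eps)(\mu_{kl}+\sigma)$. Take the other arrival rates so small that $\lambda$ lies in the capacity region. The pools that $i$ ranks above $j$ have rates $O(\eps)$, so $b_{ij}(\ul u)\ge1-O(\eps)$. By \eqref{eq:fix}, $\ul u_{kj}\ge1-O(\eps)$. Hence $\gamma_k(\ul u)\le\mu_{kl}+O(\eps)<\lambda_k$ for small $\eps$, and Theorem~\ref{thm:stab}(b) applies. \qed

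\subsection{Proof of Lemma~\ref{lem:gs}}\label{app:gs}
(a) For $s,a_1,a_2,\dots\ge0$, induction shows that each of the following, required for all $m$, defines the same sequence $(\xi_m)$:
\begin{gather*}
\xi_m=\min\Bigl\{a_m,\,s-\sum_{q<m}\xi_q\Bigr\};\qquad\xi_m=\min\Bigl\{a_m,\Bigl(s-\sum_{q<m}a_q\Bigr)^+\Bigr\};\\
\sum_{q\le m}\xi_q=\min\Bigl\{s,\sum_{q\le m}a_q\Bigr\}.
\end{gather*}
A vector $y\ge0$ is a GS allocation exactly when $y_{ij}=\min\{1-u_{ij},\tilde b_{ij}\}$ on all lines, where $u_{ij}=\sum_{k\succ_ji}y_{kj}$ and $\mu_{ij}\tilde b_{ij}=\lambda_i-\sum_{l\succ_ij}\mu_{il}y_{il}$. Given such a $y$, apply the equivalence along the list of type $i$, with $s=\lambda_i$ and the numbers $\mu_{ij}(1-u_{ij})$. This gives $\tilde b=b(u)$. Applying it along the list of pool $j$, with $s=1$ and the numbers $b_{ij}(u)$, gives \eqref{eq:fix}. The total sums give \eqref{eq:sums}.

Conversely, let $u$ solve \eqref{eq:fix} and put $y=\min\{1-u,b(u)\}$. The second form holds along both lists. The third form then gives $u_{ij}=\sum_{k\succ_ji}y_{kj}$ and $b(u)=\tilde b$, so $y$ is a GS allocation.

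(b) Suppose that $\omega_{i_0j_0}(u)=0$ at a fixed point $u$ with allocation $y$. Let $\mathcal S=\{i:\lambda_i\le\gamma_i(u)\}$. For $i\in\mathcal S$, let $j_i$ be the first pool on its list with $\omega_{ij}(u)\le0$. Since $\omega_{ij}$ is nonincreasing along the list, $i_0\in\mathcal S$ and $\omega_{i_0j_{i_0}}(u)=0$.

For $i\in\mathcal S$ we have $y_{ij}=0$ on the lines after $j_i$. On all other lines, except the $(ij_i)$ with $i\in\mathcal S\setminus\{i_0\}$, we have $y_{ij}=1-\sum_{k\succ_ji}y_{kj}$. These equations do not involve $\lambda$, and they determine $y$ as an affine function of the $|\mathcal S|-1$ excepted coordinates. Since $\lambda_i=\sum_j\mu_{ij}y_{ij}$ on $\mathcal S$, the vector $\lambda$ lies in a hyperplane that depends only on $\mathcal S$, $(j_i)$ and $i_0$. There are finitely many choices for these.

\medskip
Part (c) and Lemma~\ref{lem:local} use the following structure. Let $\lambda$ be generic and let $u$ be a fixed point with allocation $y^*$. Let $\calM_j$ be the set of types whose marginal pool is $j$. If pool $j$ has an early line, let $i^*(j)$ be the highest type on such a line.

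Early lines are pool-tight, late lines carry nothing, and marginal lines have $0<y^*_{ij}<1-u_{ij}$. Therefore all types in $\calM_j$ are above $i^*(j)$, all other types above $i^*(j)$ are on late lines, and
\begin{equation}\label{eq:struct}
m_j:=\sum_{i\in\calM_j}y^*_{ij}<1,\qquad y^*_{i^*(j)j}=1-m_j,\qquad y^*_{kj}=0\ \text{ for }k\prec_ji^*(j).
\end{equation}
Define a nonnegative matrix $Q$ on $\calJ$ by $Q_{jl}=\mu_{il}/\mu_{ij}$ if $i=i^*(l)$ exists and lies in $\calM_j$, and $Q_{jl}=0$ otherwise. It converts capacity lost at pool $l$ into extra load at pool $j$.

\begin{lemma}\label{lem:spec}
If $u=\ul u$ or $u=\ol u$, then $Q$ has spectral radius less than one.
\end{lemma}
\begin{proof}
Otherwise the Perron--Frobenius theorem gives a nonzero $\eta\ge0$ with $Q\eta=\varrho\eta$ and $\varrho\ge1$. For $i\in\calM_j$ put
\[
\xi_i=\varrho^{-1}\sum_{l:\,i^*(l)=i}\mu_{il}\eta_l/\mu_{ij},
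\]
so that $\sum_{i\in\calM_j}\xi_i=\eta_j$. Let $v_{ij}=\sum_{k\in\calM_j,\,k\succ_ji}\xi_k$ if $u_{ij}<1$, and $v_{ij}=0$ otherwise. On an early line $(il)$ we have $v_{il}=\eta_l$ if $i=i^*(l)$, and $v_{il}=0$ otherwise. In particular $v\ne0$, because $Q\eta\ne0$.

If $v_{ij}>0$, then $0<u_{ij}<1$. So for small $|\eps|$ the vector $u^\eps=u+\eps v$ lies in $[0,1]^{\calL}$, and all $d_{ij}$ and $\omega_{ij}$ keep their signs. Let $k$ be immediately above $i$ at $j$. If $(kj)$ is early or late, then $F_{ij}(u^\eps)=u^\eps_{ij}$. If it is marginal, then $b_{kj}(u^\eps)=y^*_{kj}+\eps\varrho\xi_k$, and so
\[
F_{ij}(u^\eps)=u^\eps_{ij}+\eps(\varrho-1)\xi_k .
\]
For $\eps<0$ we get $F(u^\eps)\le u^\eps$. Monotonicity then gives $\ul u\le u^\eps$, so $u\ne\ul u$. For $\eps>0$ we get $\ol u\ge u^\eps$ in the same way, so $u\ne\ol u$.
\end{proof}

(c) With a common priority order, \eqref{eq:fix} determines the coordinates of each type from those of the higher types. So the fixed point is unique.

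Now let $\mu_{ij}=\alpha_i\beta_j$. Every allocation satisfies
\[
\sum_i\alpha_i^{-1}\sum_j\mu_{ij}y_{ij}=\sum_j\beta_j\sum_iy_{ij}.
\]
In \eqref{eq:sums}, the type totals are nonincreasing in $u$ and the pool totals are nondecreasing. Hence every total is the same at $\ul u$ and $\ol u$.

Use the notation above for $u=\ul u$. Let $\mathcal D$ be the set of pools $j$ with $b_{ij}(\ol u)>b_{ij}(\ul u)$ for some $i$ above $i^*(j)$, or for any $i$ if $i^*(j)$ does not exist. Let $j\in\mathcal D$. Then $k=i^*(j)$ exists, for otherwise the pool total $m_j<1$ would increase. By \eqref{eq:fix}, $\ol u_{kj}>m_j=\ul u_{kj}$. Type $k$ is not overloaded, for otherwise its total would decrease. At its marginal pool $j'=j^*(k)$ we get $b_{kj'}(\ol u)>b_{kj'}(\ul u)$, so $j'\in\mathcal D$. Moreover $Q_{j'j}=\beta_j/\beta_{j'}$.

If $\mathcal D\ne\emptyset$, the map $j\mapsto j'$ has a cycle, along which the entries of $Q$ have product one. This contradicts Lemma~\ref{lem:spec}. So $\mathcal D=\emptyset$, and \eqref{eq:fix} gives $\ol u_{ij}=\ul u_{ij}$ unless $i$ is below $i^*(j)$. In that case both equal one. \qed

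\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
\emph{Increments.} Every service start is triggered by a completion or by a customer reaching a threshold, where an arrival counts as reaching threshold zero. Apart from the initial FIL customer, the number of waiting type-$i$ customers that reach age $\tau_{ij}$ during a given time interval is at most the number of points of $A_i$ in a deterministic interval of at most that length. So the total number of starts and completions by time $t$ is at most $|\calL|$ plus a sum of $3|\calL|$ Poisson variables with means at most $Ct$. By \eqref{eq:path}, $\Theta_i(t)>a$ implies $A_i(a)\le\sum_jB_{ij}(t)+1$. Put
\[
\Xi(t)=\sum_{(ij)}B_{ij}(t)+\sup_{s\le t}\Bigl(\sum_i|W_i(s)-W_i(0)|+\sum_j|H_j(s)-H_j(0)|\Bigr).
\]
Poisson tail bounds now give, for every state $x$,
\begin{equation}\label{eq:incr}
\P_x(\Xi(t)>a)\le Ce^{-ca}\qquad\text{for }a\ge C(1+t).
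\end{equation}

\emph{Fluid limits.} Take a sequence of systems indexed by integers $T\to\infty$, with $G\ge T^2$. The thresholds, the initial states and the sizes of the homogeneous pools may depend on $T$. For $t\in[0,1]$ consider
\[
\frac{W_i(Tt)-\tau_{ij}}{T},\qquad\frac{H_j(Tt)}T,\qquad\frac{B_{ij}(Tt)}{\mu_{ij}T},\qquad\frac{Y_{ij}(Tt)}T .
\]
Along a subsequence their initial values converge in $[-\infty,\infty]$. Each $Y_{ij}$ is $1$-Lipschitz, and $\Theta_i(T)/T$ is tight by \eqref{eq:incr}. Apply the functional law of large numbers for Poisson processes to the above bound on starts and to \eqref{eq:path}. It shows that the increments of these four processes from time zero are tight in the uniform topology, and that every limit is Lipschitz with a constant depending only on $\lambda$ and $\mu$. This constant is $\Lambda$.

Pass to a convergent subsequence and an almost sure representation. Denote the limits of the first two processes by $z_{ij}(t)$ and $h_j(t)$, and the derivatives of the limits of the last two by $y_{ij}(t)$ and $\sigma_{ij}(t)$. Velocities refer to increments, so they make sense also when $z_{ij}$ or $h_j$ is infinite.

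We check that these quantities form a configuration at almost every $t$. By \eqref{eq:path}, the velocity of $z_{ij}$ is $\dot w_i$. Also by \eqref{eq:path}, a non-homogeneous pool, whose size is fixed, has $h_j\equiv0$ and $y_{kj}=\sigma_{kj}$. A homogeneous pool has $\dot h_j=\mu_j\sum_k(\sigma_{kj}-y_{kj})$. In both cases $\sum_k\sigma_{kj}\le1$. A Lipschitz function has derivative zero almost everywhere on its zero set, so (F3) and (F5) follow. Property (F1) holds because $G/T\to\infty$.

If $z_{ij}(t)<0$, then for large $T$ no type-$i$ customer is eligible for $j$ in a neighborhood of $t$. This gives (F2). If $z_{ij}(t)>0$, then an eligible type-$i$ customer is waiting throughout a neighborhood. There $H_j=0$, $\sum_k\sigma_{kj}=1$, and no type below $i$ starts at $j$. This gives (F4).

\emph{Mean drift.} We claim that there is an integer constant $T$ such that
\begin{equation}\label{eq:mean}
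\E_xf(X(T))-f(x)\le-\delta T/2
\end{equation}
whenever $G\ge T^2$, $x\in\calR$ and, in case (a), $f(x)\ge T^2$. Otherwise, choose a counterexample for each $T$ and take a fluid limit. It has $z\equiv+\infty$ on $\calL^+$ and $z\equiv-\infty$ on $\calL^-$, so its configurations lie in $\calR$. In case (a), some term has infinite initial value and is active throughout. Hence $(f(X(T))-f(x))/T$ converges in distribution along the subsequence to $\int_0^1\dot f\,dt\le-\delta$. These variables are uniformly integrable by \eqref{eq:incr}, so their means converge too. This is a contradiction. Fix such a $T$ and put $G_0=T^2$.

\emph{Exponential bounds.} We follow \cite{Hajek}. For $s\le T$ we have $|f(X(s))-f(x)|\le C\,\Xi(T)$, which has an exponential moment bounded uniformly in $x$. Whenever \eqref{eq:mean} holds, Taylor expansion gives, for a small constant $\theta$,
\[
\E_xe^{\theta(f(X(T))-f(x))}\le1-\theta\delta T/2+C\theta^2=:\rho<1 .
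\]
In case (a), states with $f(x)<T^2$ contribute a bounded amount. This proves \eqref{eq:geo}.

Let $\Omega_m$ be the event that $X(qT)\in\calR$ for all integers $0\le q<m$. It contains $\{mT\le\zeta\}$. Iterating \eqref{eq:geo}, and using \eqref{eq:incr} on the last interval, gives
\[
\E_x\Bigl[\sup_{mT\le s\le(m+1)T}e^{\theta f(X(s))};\,\Omega_m\Bigr]\le C\bigl(\rho^me^{\theta f(x)}+1\bigr).
\]
Markov's inequality gives the bound for global $f$. With a union bound over $m\le t/T$, it also gives the bound for $f(x)=0$.

In case (b) the same estimate holds without the additive $1$. Choose $c>0$ with $\rho e^{\theta cT}<1$. The event in (b) then has probability at most $\sum_{m\ge0}C\rho^me^{\theta c(m+1)T-\theta a}\le Ce^{-\theta a}$. \qed

\subsection{Proof of Lemma~\ref{lem:global}}
Suppose that terms $\phi_1,\dots,\phi_n$ are listed so that, in every configuration, the first active one has drift at most $-\delta_0<0$. Put $\eps=\min\{1,\delta_0/(2n\Lambda)\}$. Then $\sum_q\eps^q\phi_q$ is a global Lyapunov function. Indeed, if $\phi_q$ is the first active term, its drift is at most $\eps^q(-\delta_0+n\eps\Lambda)\le-\eps^n\delta_0/2$. So it suffices to construct such lists.

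For a configuration put $\hat u_{ij}=\min\{1,\sum_{k\succ_ji}y_{kj}\}$. Then $\hat u_{ij}=0$ for the highest type at $j$, and $\hat u_{ij}=\min\{1,\hat u_{kj}+y_{kj}\}$ if $k$ is immediately above $i$. By (F1)--(F4),
\begin{align}
z_{ij}>0&\ \Longrightarrow\ y_{ij}=1-\hat u_{ij}\ \text{ and }\ \lambda_i\dot w_i\le\omega_{ij}(\hat u),\label{eq:pos}\\
z_{ij}=0&\ \Longrightarrow\ \mu_{ij}y_{ij}=d_{ij}(\hat u).\label{eq:zero}
\end{align}

\emph{The function $f^+$.} For a line with $\omega_{ij}(\ol u)<0$, its \emph{round} is the least $r$ with $\omega_{ij}(\ol u^r)<0$. List the terms $(w_i-\tau_{ij})^+$ of these lines by increasing round. Suppose that the first active term has round $r$. We show by induction that $\hat u\le\ol u^s$ for $s\le r$, which is clear for $s=0$. Assume it for some $s<r$, and let $k$ be immediately above $i$ at $j$.
\begin{itemize}[noitemsep]
\item If $z_{kj}\le0$, then $y_{kj}\le b_{kj}(\hat u)$ by (F2) and \eqref{eq:zero}. So $\hat u_{ij}\le F_{ij}(\hat u)\le\ol u^{s+1}_{ij}$.
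\item If $z_{kj}>0$, then $(kj)$ cannot have round at most $s$. So $\omega_{kj}(\ol u^s)\ge0$, which gives $\ol u^{s+1}_{ij}=1$.
\end{itemize}
Thus $\hat u\le\ol u^r$. If $(ij)$ is the line of the first active term, then \eqref{eq:pos} gives $\lambda_i\dot w_i\le\omega_{ij}(\ol u^r)$, which is a negative constant.

\emph{The function $f^-$.} We build the list in rounds $r=0,1,\dots$. In round $r$, take the types one by one and go down the list of each type $i$. At pool $j$, first append $(\tau_{ij}-w_i)^+$ if $d_{ij}(\ul u^r)>0$, and then append $H_j$ if $\omega_{ij}(\ul u^r)>0$. Terms already listed are skipped. The list is finite. It contains $(\tau_{ij}-w_i)^+$ whenever $d_{ij}(\ul u)>0$, and $H_j$ whenever $\omega_{ij}(\ul u)>0$.

Suppose that all terms appended before round $r$ are inactive. We show by induction that $\hat u\ge\ul u^s$ for $s\le r$. Assume it for some $s<r$, and let $k$ be immediately above $i$ at $j$.
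\begin{itemize}[noitemsep]
\item If $z_{kj}>0$, then $\hat u_{ij}=1$ by (F4).
\item If $z_{kj}=0$, then $y_{kj}=b_{kj}(\hat u)\ge b_{kj}(\ul u^s)$ by \eqref{eq:zero}.
\item If $z_{kj}<0$, then $(\tau_{kj}-w_k)^+$ was not appended by round $s$. So $b_{kj}(\ul u^s)=0\le y_{kj}$.
\end{itemize}
In each case $\hat u_{ij}\ge\ul u^{s+1}_{ij}$.

Now let the first active term be appended in round $r$, so that $\hat u\ge\ul u^r$. Suppose that it is $(\tau_{ij}-w_i)^+$. For $l\succ_ij$ we have $\omega_{il}(\ul u^r)\ge d_{ij}(\ul u^r)>0$, so $H_l$ is listed earlier and is inactive. Then (F5) gives $y_{il}\le1-\hat u_{il}$. The other lines of $i$ have $y_{il}=0$ by (F1) and (F2). Hence
\[
\lambda_i\dot w_i\ge d_{ij}(\hat u)\ge d_{ij}(\ul u^r)>0 .
\]
Suppose instead that it is $H_j$, appended for type $i$. Then $(\tau_{ij}-w_i)^+$ is listed earlier, so $z_{ij}\ge0$. Since $h_j>0$, (F4) forces $z_{ij}=0$. By (F5) and \eqref{eq:zero},
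\[
\dot h_j\le\mu_j(1-\hat u_{ij}-y_{ij})=-\omega_{ij}(\hat u)\le-\omega_{ij}(\ul u^r)<0 .
\]
So this list also has the required property.

Finally, let $\lambda_i>\gamma_i(\ul u)$. Then $H_l$ is listed for every pool $l$ of type $i$. If no term of $f^-$ is active, then $\hat u\ge\ul u$ and $y_{il}\le1-\hat u_{il}$ for all these $l$. So $\dot f^-=0$ and $\lambda_i\dot w_i\ge\lambda_i-\gamma_i(\ul u)>0$. If some term is active, then $K\dot f^--\dot w_i\le-K\delta+\Lambda$, which is negative for large $K$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
Use the notation of Appendix~\ref{app:gs}, with $u=\ul u$ in (a) and $u=\ol u$ in (b). By Lemma~\ref{lem:spec}, the vector $p=\sum_{n\ge0}(Q^\top)^n\mathbf 1$ is finite and positive, and $p^\top(Q-I)=-\mathbf 1^\top$. Define
\[
g_j^+=\sum_{i\in\calM_j}\frac{\lambda_i}{\mu_{ij}}(w_i-\tau_{ij})^+,\qquad g_j^-=\sum_{i\in\calM_j}\frac{\lambda_i}{\mu_{ij}}(\tau_{ij}-w_i)^+,\qquad g^\pm=\sum_jp_jg_j^\pm .
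\]
In each case we find a vector $\Delta\ge0$, depending on the configuration, with
\begin{equation}\label{eq:local}
\dot g_j^\pm\le-\Delta_j+(Q\Delta)_j\ \text{ for all }j,\qquad\text{and hence}\qquad\dot g^\pm\le-\sum_j\Delta_j .
\end{equation}
If $i\in\calM_j$ and $y$ vanishes on the late lines of $i$, then $\lambda_i=\sum_l\mu_{il}y^*_{il}$ gives
\begin{equation}\label{eq:bal}
\frac{\lambda_i}{\mu_{ij}}\dot w_i=y^*_{ij}-y_{ij}+\sum_{l\succ_ij}\frac{\mu_{il}}{\mu_{ij}}(y^*_{il}-y_{il}).
\end{equation}
By \eqref{eq:struct}, $y^*_{il}=0$ on an early line unless $i=i^*(l)$.

(a) In $\calR$, $y$ vanishes on all late lines. Put $\Delta_l=(\sum_{k\in\calM_l}y_{kl}-m_l)^+$. If some $k\in\calM_l$ has $z_{kl}>0$, then (F4) gives $\sum_{k'\in\calM_l}y_{k'l}=1$, so $\Delta_l=1-m_l>0$.

Let $i\in\calM_j$ have $z_{ij}\ge0$. If $i=i^*(l)$, then $z_{il}>0$ by (F1), so $y_{il}=1-\sum_{k\in\calM_l}y_{kl}\ge y^*_{il}-\Delta_l$. By \eqref{eq:bal},
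\[
\frac{\lambda_i}{\mu_{ij}}\dot w_i\le y^*_{ij}-y_{ij}+\sum_{l:\,i^*(l)=i}Q_{jl}\Delta_l .
\]
Sum over these $i$. By (F3) the left side becomes $\dot g_j^+$. The omitted $i\in\calM_j$ have $y_{ij}=0<y^*_{ij}$, so
\[
\dot g_j^+\le m_j-\sum_{i\in\calM_j}y_{ij}+(Q\Delta)_j .
\]
This is \eqref{eq:local} if $\Delta_j>0$. If $\Delta_j=0$, then no term of $g_j^+$ is active, and \eqref{eq:local} is trivial. Whenever a term of $g^+$ is active, we conclude that $\dot g^+\le-\min_j(1-m_j)<0$.

(b) In $\calR$, all early lines have $z>0$. By (F4), $y_{il}=0$ on an early line unless $i=i^*(l)$. Put
\[
\Delta_l=\sum_{k\in\calM_l:\,z_{kl}\le0}(y^*_{kl}-y_{kl})^+ .
\]
For $i=i^*(l)$ we have $y_{il}\le y^*_{il}+\Delta_l$. Indeed, if some $k\in\calM_l$ has $z_{kl}>0$, then $y_{il}=0$. Otherwise $y_{il}\le1-\sum_{k\in\calM_l}y_{kl}\le1-m_l+\Delta_l$.

Let $i\in\calM_j$ have $z_{ij}\le0$. Then $y$ vanishes on its late lines, and \eqref{eq:bal} gives
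\[
-\frac{\lambda_i}{\mu_{ij}}\dot w_i\le-(y^*_{ij}-y_{ij})+\sum_{l:\,i^*(l)=i}Q_{jl}\Delta_l .
\]
Sum over those of these $i$ that have $y_{ij}<y^*_{ij}$. They include all $i\in\calM_j$ with $z_{ij}<0$, and the others have $\dot w_i=0$ by (F3). This gives \eqref{eq:local}. If the term of $i\in\calM_j$ is active, then $\Delta_j\ge y^*_{ij}>0$. So $g^-$ is a Lyapunov function on $\calR$.

Finally, if $i$ is overloaded, then all its lines are early, and
\[
\lambda_i\dot w_i\ge\lambda_i-\gamma_i(\ol u)-\sum_{l:\,i^*(l)=i}\mu_{il}\Delta_l .
\]
With $K=\max_l\mu_{il}/\lambda_i$, \eqref{eq:local} yields $K\dot g^--\dot w_i\le-(\lambda_i-\gamma_i(\ol u))/\lambda_i<0$. \qed

\end{document}
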